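# A Critical Feed-Back Strength Governs Depth and Inference Time in Deep-Predictive-Coding Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep-predictive-coding networks (DPCNs) are difficult to train beyond a few stages. This has been attributed to slow solvers for the convex costs within each stage. We show that a depth barrier remains when those costs are minimized exactly, and we locate it. The barrier depends on whether the top-down feed-back strength $\eta$ exceeds $W=0.27846\ldots$, the root of $We^{1+W}=1$. Above $W$, activity decays geometrically with depth for all widths and all weights. With bounded weights, all but logarithmically many stages are silent at equilibrium and receive no learning signal. Activating a deep stage even briefly takes exponentially many inference sweeps. The constant is sharp: for every smaller $\eta$, a network of identical stages becomes active to depth $N$ in $O(N)$ sweeps. Throughout that range, however, inference can be intractable. A constant-width network with weights independent of $N$ can need $\varrho^{N-1}$ sweeps to settle, for any $\varrho<1/\eta$, and predicting its outcome is PSPACE-complete. The base $1/\eta$ is optimal.

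**Index Terms**—Predictive coding, sparse coding, network depth, computational complexity

## 1. Introduction

Predictive coding treats perception as inference in a hierarchy, where each level tries to predict the one below [1]. DPCNs [2] realize this idea with sparse codes. Each stage represents its input by states. It also infers causes, which control how strongly the states are penalized and serve as input to the next stage. The next stage returns a prediction of those causes (see Section 2).

In practice, DPCNs have remained shallow. Sledge and Príncipe [3] report that learning stalls in the upper stages, and they trace this to oscillations of the accelerated proximal-gradient solver [4]. They adopt a polynomial inertial sequence, also analyzed in [5], and train three-stage networks. They propose that faster inference opens the way to any number of stages.

Their convergence results concern one cost with all other variables frozen. Such results do not say whether a stimulus reaches the upper stages, or how long the coupled stages take to agree. Chalasani and Príncipe [2] had already noted that their joint procedure lacks an optimality guarantee.

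Depth has since been studied for other predictive coders. Errors need a number of steps linear in the depth to cross a network [6]. Small step sizes attenuate them exponentially [7]. At equilibrium, they decay or grow according to the norms of the layer Jacobians [8]. Amortized inference has been used to speed up hierarchical sparse models [9]. We know of no earlier depth limit for DPCNs that holds for all weights, and no super-polynomial lower bound for their inference.

Here, we prove both for the static DPCN costs. The deciding parameter is the weight $\eta$ of the top-down term. Each stage passes on at most a fraction $W/\eta$ of its sparsity penalty, whatever its filters are. When $\eta>W$, neither training nor extra width nor a better solver can keep a deep network active at equilibrium (see Section 3.1). When $\eta<W$, activity can spread to any depth in linear time. For every such $\eta$, though, a stack of fixed stages can also carry out arbitrary polynomial-space computations while it settles (see Section 3.2).

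The proofs draw on several earlier ideas (see Appendix A). The attenuation bound is a scaling argument in the spirit of Derrick [10]. Exponential transients are known for Hopfield networks [11] and for local search on problems of bounded treewidth [12]. Orponen [13] and Šíma and Orponen [14] used such transients as clocks for general computation. We use that strategy, together with Nakamura's synchronization method [15]. Our clock is new. It needs only convex stage costs, constant width and repeated weights, and it attains the optimal exponential base.

## 2. Predictive Coding

We use the state and cause costs of [3, Definitions 2 and 3] in their static form. The temporal term is omitted, and the top-down prediction is the reconstruction formed by the next stage.

**Definition 1: State and Cause Costs.** A network has stages $i=1,\ldots,N$, with states $\gamma_i\in\mathbb R^{k_i}$ and causes $\kappa_i\in\mathbb R^{q_i}$. The stimulus is $\kappa_0=y$. Stage $i$ has a dictionary $D_i\in\mathbb R^{q_{i-1}\times k_i}$, an invariance matrix $G_i\in\mathbb R^{k_i\times q_i}$ and parameters $\alpha_i,\lambda_i>0$. Its sparsity penalty is

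$$\mathcal S_i(\gamma,\kappa)=\alpha_i\sum_k\big(1+e^{-[G_i\kappa]_k}\big)\,|[\gamma]_k|.$$

For a feed-back strength $\eta>0$, the state and cause costs are

$$\mathcal L_1=\tfrac12\|\kappa_{i-1}-D_i\gamma_i\|^2+\mathcal S_i(\gamma_i,\kappa_i),$$

$$\mathcal L_2=\mathcal S_i(\gamma_i,\kappa_i)+\lambda_i\|\kappa_i\|_1+\tfrac\eta2\|\kappa_i-D_{i+1}\gamma_{i+1}\|^2.$$

The last term is absent when $i=N$. Unmarked norms are Euclidean.

In the notation of [3], $\alpha_i=\alpha_i'/2$, $\lambda_i=\lambda_i'/2$ and $\eta=\eta_i'$. Convolution corresponds to Toeplitz matrices, and sum pooling to repeated rows of $G_i$.

**Definition 2: Inference.** Sweep $m$ visits the stages from bottom to top. At stage $i$, it takes $\gamma_i^m$ to minimize $\mathcal L_1$ given $\kappa_{i-1}^m$ and $\kappa_i^{m-1}$. It then takes $\kappa_i^m$ to minimize $\mathcal L_2$ given $\gamma_i^m$ and $\gamma_{i+1}^{m-1}$. A *cold start* sets all states and causes to zero. An *equilibrium* is a configuration in which every $\gamma_i$ and $\kappa_i$ minimizes its cost. Stage $i$ is *active* if $\gamma_i\ne0$.

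Each minimization is convex. A sweep is the ideal that an inertial solver approximates, so our results grant the network a perfect solver within each stage.

The gradients of the costs with respect to $D_i$ and $G_i$ vanish when $\gamma_i=0$. An inactive stage therefore learns nothing from the stimulus.

All of the updates decrease one energy,

$$E=\sum_{i=1}^N\eta^{i-1}\Big(\tfrac12\|\kappa_{i-1}-D_i\gamma_i\|^2+\mathcal S_i(\gamma_i,\kappa_i)+\lambda_i\|\kappa_i\|_1\Big).$$

Indeed, up to additive constants, $E$ equals $\eta^{i-1}\mathcal L_1$ as a function of $\gamma_i$ and $\eta^{i-1}\mathcal L_2$ as a function of $\kappa_i$. The choice $\eta=1$ weights all stages equally.

## 3. Depth in Deep Predictive Coding

We first treat strong feed-back, where the results hold for every network (see Section 3.1). We then turn to weak feed-back (see Section 3.2).

**Definition 3: Critical Feed-Back Strength.** Let $W=0.27846\ldots$ be the positive root of $We^{1+W}=1$.

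Since $We^u=e^{u-1-W}\ge u-W$, we have

$$ue^{-u}\le W(1+e^{-u})\qquad\text{for all }u\in\mathbb R,\tag{3.1}$$

with equality at $u=1+W$.

### 3.1 Strong Feed-Back

The first result compares consecutive stages. No weight or dimension appears in it.

**Proposition 1.** Consider any network and any $\eta>0$.

(i) At an equilibrium, put $S_i=\mathcal S_i(\gamma_i,\kappa_i)$ and $S_{N+1}=0$. Then, for $1\le i\le N$,

$$\lambda_i\|\kappa_i\|_1+\eta S_{i+1}\le WS_i,\qquad S_i\le\tfrac14\|\kappa_{i-1}\|^2.\tag{3.2}$$

(ii) Run sweeps from a cold start, with a stimulus that may change at every sweep. Put $S_i^m=\mathcal S_i(\gamma_i^m,\kappa_i^{m-1})$ and $S_{N+1}^m=0$. Then $S_i^m\le\frac14\|\kappa_{i-1}^m\|^2$ and, for every $T$,

$$\sum_{m=1}^T\big(\lambda_i\|\kappa_i^m\|_1+\eta S_{i+1}^m\big)\le W\sum_{m=1}^TS_i^m.\tag{3.3}$$

At equilibrium, it follows that

$$\lambda_i\|\kappa_i\|_1\le\tfrac14W\,(W/\eta)^{i-1}\|y\|^2.$$

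If $\lambda_i\ge\lambda$, then (3.2) also gives $S_{i+1}\le(WS_i/2\lambda)^2$. For $\eta>W$, the decay thus becomes doubly exponential, even if the weights grow without bound.

DPCN training normalizes the weights [3, Appendix A]. The decay then ends in exact silence.

**Proposition 2.** Suppose that $\alpha_i\ge\alpha>0$ and $\lambda_i\ge\lambda>0$. Let all entries of the $D_i$ and $G_i$ have magnitude at most $B$, and let the stimuli have norm at most $Y$.

(i) At every equilibrium, $\kappa_i=0$ and all stages above $i$ are inactive whenever

$$(\eta/W)^{i-1}>BY^2/(8\lambda).$$

(ii) If $\eta\ge W$, every equilibrium has at most $1+WBY^2/(4\alpha\lambda)$ active stages.

(iii) From a cold start, stage $i+1$ is active in at most a fraction

$$\frac{WBY^2}{4\alpha\lambda}\,(W/\eta)^{i-1}$$

of the first $T$ sweeps, for every $T$. For $\eta>W$, its first activation therefore takes $\Omega((\eta/W)^i)$ sweeps.

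These bounds are uniform over the weights, so they hold throughout training. For $\eta>W$ and converged inference, the stages beyond a logarithmic depth never receive a nonzero gradient.

### 3.2 Weak Feed-Back

The constant $W$ cannot be lowered. One state and one cause per stage suffice to show this.

**Proposition 3.** Let $\eta<W$. Choose $\alpha,\lambda>0$ with $\eta+2\alpha+\lambda/\alpha<W$. Consider the scalar network with $D_i=G_i=1$, $\alpha_i=\alpha$ and $\lambda_i=\lambda$, and let $y\ge1+W$. At every depth $N$, every equilibrium has $\kappa_i>2W$ for all $i$. From a cold start, all stages are active and all causes exceed $\alpha$ after $O(N)$ sweeps.

Together, Propositions 2 and 3 give an exact criterion. With bounded weights and stimuli, and sparsity parameters bounded away from zero, *equilibria can be active to arbitrary depth if and only if $\eta<W$.*

It remains to ask whether inference is efficient in this range. In the worst case, it is not efficient anywhere in the range.

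**Proposition 4.** Let $0<\eta<W$ and $1<\varrho<1/\eta$. There are three fixed stages, two stimuli $y,y'$ and constants $\varepsilon,\tau>0$ with the following properties. For $N\ge3$, stack $N-2$ copies of the first stage, followed by the other two.

(i) The network has an equilibrium for $y$ from which presenting $y'$ changes $\kappa_{N-1}$ by at least $\varepsilon$ in at least $\varrho^{N-1}$ different sweeps.

(ii) The network has a family of equilibria for $y$ with one nonzero state per stage. After $y'$ is presented, the list of indices of the nonzero states eventually stops changing. Given the initial list, it is PSPACE-complete to decide whether the final index at stage $N-1$ belongs to a certain fixed set.

Both claims remain true if each minimization returns an arbitrary point within distance $\tau$ of its minimizer.

(iii) Conversely, consider exact sweeps in any network with $\eta\le1$, a fixed stimulus and initial energy $E_0$. At most $2E_0\varepsilon^{-2}\eta^{-(N-1)}$ sweeps change one of $\kappa_1,\ldots,\kappa_{N-1}$ by $\varepsilon$ or more.

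In (i), the initial energy is bounded independently of $N$. Parts (i) and (iii) therefore identify $1/\eta$ as the worst-case exponential base. Part (ii) applies to all algorithms. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method predicts which features the network will select.

## 4. Discussions

**Size of the Barrier.** Take $\eta=1$ and normalized filters, so that $B=1$. Take $\lambda=0.1$, which corresponds to the smallest cause-sparsity value listed in [3]. A $32\times32\times3$ image with unit mean square has $Y^2=3072$. Then $BY^2/(8\lambda)=3840<W^{-7}$. At most seven stages can have nonzero causes, at any width and after any amount of training. This is compatible with the three-stage experiments in [3], which do not report $\eta$.

**Network Design.** The proof of (3.2) shows what has to change. One can lower $\eta$ below $W$, or alter the gate $1+e^{-u}$. For the gate $c+e^{-u}$, the same proof replaces $W$ by the root of $We^{1+W}=1/c$. Unlimited depth at $\eta=1$ then requires $c<e^{-2}$.

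**Inexact Equilibria.** Suppose the state and cause optimality conditions hold only up to entrywise errors $\theta\alpha_i$ and $\theta\lambda_i$, with $\theta<1$. Then (3.2) holds with its left-hand sides multiplied by $1-\theta$ (see Appendix A).

**Scope.** We do not treat top-down predictions formed from earlier video frames. The equilibrium bounds hold however the equilibrium was reached, whereas the time bounds concern the sweeps of Definition 2. Proposition 4 is a worst-case statement with a warm start and highly coherent filters. It concerns the equilibrium that the network selects, and does not assert that finding some equilibrium is hard.

## 5. Conclusions

The static DPCN costs have a sharp depth threshold at feed-back strength $W$. At or above it, boundedly many stages can be active at equilibrium, and the others cannot learn. Below it, activity can reach any depth, but the stages may interact for an exponentially long time. Both effects persist under exact minimization within each stage. Guarantees for arbitrarily deep DPCNs therefore require weak feed-back or a different gate, together with assumptions on the learned weights.

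## Appendix A

We first prove the attenuation bounds, and then their sharpness. We then build the network of Proposition 4 in three steps: an automaton, a family of vectors that encodes its transitions, and weights that realize those vectors.

**Proof of Proposition 1:** Suppose $\gamma$ minimizes a state cost with input $\kappa^-$ and causes $\kappa$. The cost at $t\gamma$ is differentiable in $t>0$ and minimal at $t=1$. Hence

$$\mathcal S_i(\gamma,\kappa)=\langle D_i\gamma,\kappa^--D_i\gamma\rangle\le\tfrac14\|\kappa^-\|^2.\tag{A.1}$$

Suppose $\kappa$ minimizes a cause cost with states $\gamma$ and prediction $z$. Put $u=G_i\kappa$. Differentiating along $t\kappa$ and using (3.1) gives

$$\lambda_i\|\kappa\|_1+\eta\langle\kappa,\kappa-z\rangle=\alpha_i\sum_k|[\gamma]_k|\,u_ke^{-u_k}\le W\mathcal S_i(\gamma,\kappa).\tag{A.2}$$

For $i=N$, all terms containing $\eta$ are dropped, here and below.

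For (i), put $z=D_{i+1}\gamma_{i+1}$. By (A.1) at stage $i+1$,

$$\langle\kappa_i,\kappa_i-z\rangle=\|\kappa_i-z\|^2+S_{i+1}.\tag{A.3}$$

Substituting into (A.2) proves (3.2).

For (ii), fix $i$. Write $\kappa^m=\kappa_i^m$, $z^m=D_{i+1}\gamma_{i+1}^m$ and $r^m=\kappa^m-z^m$. By (A.1), $2S_{i+1}^m=\|\kappa^m\|^2-\|z^m\|^2-\|r^m\|^2$. Therefore

$$\langle\kappa^m,\kappa^m-z^{m-1}\rangle\ge\tfrac12\big(\|\kappa^m\|^2-\|z^{m-1}\|^2\big)=S_{i+1}^m+\tfrac12\big(\|r^m\|^2+\|z^m\|^2-\|z^{m-1}\|^2\big).$$

The cause cost at $\kappa^m$ is no larger than at $\kappa^{m-1}$, so

$$\mathcal S_i(\gamma_i^m,\kappa^m)\le S_i^m+\lambda_i\big(\|\kappa^{m-1}\|_1-\|\kappa^m\|_1\big)+\tfrac\eta2\|r^{m-1}\|^2.$$

Insert both bounds into (A.2) and sum over $m$. Since $\kappa^0=z^0=0$, telescoping gives

$$\sum_{m=1}^T\Big(\lambda_i\|\kappa^m\|_1+\eta S_{i+1}^m+\tfrac\eta2\|r^m\|^2\Big)\le W\sum_{m=1}^TS_i^m+\frac{W\eta}2\sum_{m=1}^{T-1}\|r^m\|^2.$$

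As $W<1$, the residual terms can be removed. This is (3.3). ∎

The identities in (A.1) and (A.2) are the optimality conditions paired with $\gamma$ and $\kappa$. The errors allowed in Section 4 change them by at most $\theta\alpha_i\|\gamma\|_1\le\theta\mathcal S_i$ and $\theta\lambda_i\|\kappa\|_1$. This proves the claim made there about inexact equilibria.

**Proof of Proposition 2:** For (i), note that $ue^{-u}\le\frac12|u|(1+e^{-u})$ and $|[G_i\kappa_i]_k|\le B\|\kappa_i\|_1$. Equations (A.2) and (A.3) then give $\lambda\|\kappa_i\|_1\le\frac12B\|\kappa_i\|_1S_i$. If $\kappa_i\ne0$, it follows that

$$2\lambda/B\le S_i\le(W/\eta)^{i-1}Y^2/4.$$

If $\kappa_i=0$, then (3.2) gives $S_j=0$, and so $\gamma_j=0$, for all $j>i$.

For the other parts, suppose a state update returns $\gamma\ne0$ from the input $\kappa^-$. By (A.1),

$$\alpha\|\gamma\|_1\le\langle D\gamma,\kappa^-\rangle\le B\|\gamma\|_1\|\kappa^-\|_1.$$

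Thus stage $i+1$ can be active only if $\|\kappa_i\|_1\ge\alpha/B$. For $\eta\ge W$, summing (3.2) gives $\lambda\sum_{i\ge1}\|\kappa_i\|_1\le WY^2/4$, which proves (ii). Iterating (3.3) gives

$$\lambda\sum_{m=1}^T\|\kappa_i^m\|_1\le W(W/\eta)^{i-1}\,TY^2/4,$$

which proves (iii). ∎

For sharpness, we show that weak activity at one stage forces weak activity at all lower stages. Call a pair $(v,v')$ of nonnegative numbers *low* if $v\le1+W$ and $v+e^{-v'}\le1+2W$. Every pair with $v\le2W$ is low.

**Proposition A.1.** If $(v,v')$ is low and $0\le v''<We^v(1+e^{-v'})$, then $(v'',v)$ is low and $v''<1+W$.

**Proof:** We have $v''<f(v)$, where $f(v)=We^v\min(2,\,2+2W-v)$. Put $x=1+W-v\ge0$. Then $f(v)\le e^{-x}(1+W+x)\le1+W$. It remains to show that $f(v)+e^{-v}\le1+2W$.

For $v\le2W$, we have

$$1+2W-f(v)-e^{-v}=(1-e^{-v})(1-2We^v)\ge0,$$

because $2We^{2W}<0.98$.

For $2W\le v\le1+W$, we have $f(v)+e^{-v}=h(x)$, where

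$$h(x)=e^{-x}(1+W+x)+We^x,\qquad h'(x)=e^{-x}\big(We^{2x}-W-x\big).$$

The last factor is convex and vanishes at zero with negative slope. So $h$ has its maximum over $[0,1-W]$ at an endpoint. We have $h(0)=1+2W$, and the other endpoint is the case $v=2W$. ∎

**Proof of Proposition 3:** At an equilibrium, (A.2) and (A.3) imply $\kappa_i\ge0$. The optimality conditions give

$$\gamma_i=\big(\kappa_{i-1}-\alpha(1+e^{-\kappa_i})\big)_+,\qquad\alpha\gamma_ie^{-\kappa_i}\le\lambda+\eta\alpha(1+e^{-\kappa_{i+1}}),$$

where $\kappa_{N+1}=0$. The second relation uses the first at stage $i+1$ to bound $\kappa_i-\gamma_{i+1}$. Hence

$$\kappa_{i-1}\le2\alpha+\gamma_i\le(\eta+2\alpha+\lambda/\alpha)\,e^{\kappa_i}(1+e^{-\kappa_{i+1}})<We^{\kappa_i}(1+e^{-\kappa_{i+1}}).$$

If some pair $(\kappa_i,\kappa_{i+1})$ with $i\ge1$ were low, repeated use of Proposition A.1 would give $y<1+W$. No such pair is low, and so $\kappa_i>2W$.

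For the time bound, consider an infinite stack with $y=1+W$. Each update is nonnegative, continuous and nondecreasing in its nonnegative inputs. From a cold start, all variables are therefore nondecreasing in $m$.

Suppose no cause ever exceeds $1+W$. The iterates then converge to an equilibrium, to which the preceding argument applies. Put $x_i=1+W-\kappa_i\in[0,1)$. Since no pair is low,

$$x_i<W(e^{x_{i+1}}-1)\le W(e-1)\,x_{i+1}\le x_{i+1}/2.$$

This makes $x_i$ unbounded, a contradiction. Thus $\kappa_j^T>1+W$ for some $j$ and $T$.

From then on, the stages above $j$ receive an input of at least $1+W$. Monotonicity and induction give $\kappa_{kj}^{kT}>1+W$ for all $k\ge1$. A cause can first become positive only when its own state is positive, which requires the cause below to exceed $\alpha$. The claim hence holds for the first $N$ stages after $\lceil N/j\rceil T$ sweeps.

Finally, in the infinite stack $\gamma_{N+1}^{m-1}\le\kappa_N^{m-1}\le\kappa_N^m$, so the top-down term only lowers $\kappa_N^m$. By induction, the iterates of the $N$-stage network dominate those of the infinite stack. ∎

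We now turn to Proposition 4. Fix integers $a>b\ge1$ with $\varrho\le a/b<1/\eta$, and put $n=N-1$. The automaton below resembles a gear train, in which each wheel turns $a/b$ times as far as the one beneath it.

**Definition A.1: Gear Automaton.** Let $O$ be a finite alphabet containing a blank $\bot$, and let $\Phi:O^3\to O$. Each site $i=1,\ldots,n$ has a clock $p_i$, initially zero, and registers $(o_i^-,o_i,o_i^+)$. Site $0$ has a fixed clock $p_0\in\{0,1\}$ and blank registers, and $o_{n+1}=\bot$. The *lag* of site $i$ is $\ell_i=ap_{i-1}-bp_i$.

At each time step, site $i$ *ticks* if $\ell_i\ge1$ and either $i=n$ or $\ell_{i+1}\le0$. A tick increases $p_i$ by one and replaces the registers by

$$\big(o_{i-1},\ \Phi(o_i^-,o_i,o_i^+),\ o_{i+1}\big).$$

Let $\mathcal I=\{1-b,\ldots,a\}$. A site ticks exactly when doing so keeps its adjacent lags in $\mathcal I$. Neighbors never tick together, so all lags remain in $\mathcal I$. If $p_0=0$, no site ever ticks.

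**Proposition A.2.** If $p_0=1$, the automaton halts, and site $i$ ticks at least $(a/b)^i$ times. For a suitable fixed $O$ and $\Phi$, it is PSPACE-complete to decide from the initial registers whether the final $o_n$ lies in a fixed subset of $O$.

**Proof:** Bounded lags bound the clocks, so the automaton halts. If some lag is positive, the highest site with a positive lag ticks. At the end, therefore, $bp_i\ge ap_{i-1}$ for all $i$, and $p_i\ge(a/b)^i$. The run can be simulated in polynomial space.

For hardness, we use a deterministic Turing machine that works within the $k$ cells of its input, halts in $2^{O(k)}$ steps and decides a PSPACE-complete language. Such a machine is obtained by padding quantified Boolean formulas [16]. Write it as a radius-one cellular automaton that becomes constant after halting, with the verdict in its last cell. Place the cells at sites $i_0,\ldots,n$, where $n=i_0+k-1$. Lower sites hold $\bot$, which $\Phi$ never changes.

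We synchronize the cells as in [15]. The value $o_i$ records a generation number modulo four, the current cell symbol and the previous one. Initially, the generation is zero and $o_i^\pm$ are correct copies of the neighbors. At generation $j$, the rule $\Phi$ advances the cell if each copy is blank or has generation $j$ or $j+1$. These copies contain the required generation-$j$ symbols, with a blank marking the boundary. Otherwise, $\Phi$ leaves $o_i$ unchanged.

By induction, neighboring generations differ by at most one. A stored copy, having been read at the last tick, then has generation in $\{j-2,\ldots,j+1\}$. Residues modulo four distinguish these cases, so the simulation is correct. The smallest generation increases during any interval in which every cell ticks twice.

Suppose site $i-1$ ticks at least $a+b$ times in some interval. Over that interval,

$$b\,\Delta p_i=a\,\Delta p_{i-1}-\Delta\ell_i\ge(a-1)(a+b)\ge b(a+b),$$

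so site $i$ does too. The run thus completes at least $\lfloor(a/b)^{i_0}/(a+b)\rfloor$ generations. This exceeds the halting time for some $i_0=O(k)$. ∎

We next encode the transitions by vectors. Let $Q=2(a+b)$, and let $P$ be a large multiple of $Q$. A *symbol* $s$ consists of a clock $p_s$ modulo $P$ and three registers. An extra symbol $\top$ stands above site $n$. A *context* is a triple $(l,s,r)$ of lower, own and upper symbols whose lags lie in $\mathcal I$ modulo $P$. Its *successor* $s^\star$ is the symbol that the automaton assigns next. It equals $s$ if the site does not tick.

**Proposition A.3.** For some $P$, there are vectors $d_s$ and $g_s$ in a Euclidean space $V$, with a separate family $g_s$ for site $n$, that satisfy the following. For every context, every symbol $v\ne s^\star$ and every symbol $s'$ whose clock is within $a$ of $p_s$,

$$\langle d_v-d_{s^\star},\ g_l+d_{s'}-d_{s^\star}\rangle+\eta\,\langle g_v-g_{s^\star},\ g_s+d_r\rangle<0.\tag{A.4}$$

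Moreover, $\|g_{s^\star}-g_s\|\ge2$ when the site ticks. None of these objects depends on $n$.

**Proof:** *Step 1: A score that selects the successor.* Let $\bar s$ denote $s$ with its clock reduced modulo $Q$. Put $A(\bar s,\bar v)=A(\bar v,\bar s)=-3$ if $p_v\equiv p_s+1\pmod Q$ and $o_v=\Phi(o_s^-,o_s,o_s^+)$. Let all other entries of $A$ be zero. Define

$$H(\bar l,\bar v)=\tfrac6\eta\,\mathbb 1[ap_l-bp_v\notin\mathcal I\bmod Q]+\mathbb 1[o_v^-\ne o_l]+\mathbb 1[o_l^+\ne o_v],$$

and $H(\bar l,\top)=\mathbb 1[o_l^+\ne\bot]$. In a given context, put

$$R(v)=A(\bar s,\bar v)+H(\bar l,\bar v)+\eta H(\bar v,\bar r),\qquad\mathcal C=\{s\}\cup\{v:p_v=p_s+1\}.$$

For $v\in\mathcal C$, the lags lie in $\{1-2b,\ldots,2a\}$, so they are determined by their residues modulo $Q$. The register mismatches contribute between $0$ and $2+2\eta$ to $R$.

If the site does not tick, then $R(s)\le2+2\eta$, while $R\ge3$ on the rest of $\mathcal C$. If it ticks, the candidates with $A=-3$ have $R\le2\eta-1$, and the others have $R\ge0$. Among the former, $o_v$ is fixed, and only the mismatches of $o_v^-$ and $o_v^+$ vary. Since $\eta<1/3$, in both cases

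$$R(v)-R(s^\star)\ge\eta\qquad\text{for }v\in\mathcal C\setminus\{s^\star\}.\tag{A.5}$$

*Step 2: The vectors.* For small $\delta>0$, choose a basis of unit vectors $\phi_{\bar s}$ with Gram matrix $I-\delta A$. Define $\psi_{\bar v}$, including $\psi_\top$, by

$$\langle\phi_{\bar l},\psi_{\bar v}\rangle=-\delta\sqrt\eta\,H(\bar l,\bar v)\quad\text{for all }\bar l.$$

Then $\|\psi_{\bar v}\|=O(\delta)$, independently of $P$.

Put $\omega=2\pi/P$, $\mathbf c(x)=(\cos x,\sin x)$ and $C=3/(b-\eta a)$. Let $F=3$ below site $n$, and $F=bC>3$ at site $n$. Define

$$g_s=\Big(\tfrac{\sqrt{2/\eta}}{a\omega}\,\mathbf c(a\omega p_s),\ \ \tfrac{\sqrt{2(F-2)/\eta}}{\omega}\,\mathbf c(\omega p_s),\ \ \phi_{\bar s}/\sqrt\eta\Big),$$

$$d_s=\Big(Ca\sqrt{\eta/2}\;\mathbf c(b\omega p_s-\pi/2),\ \ 0,\ \ \psi_{\bar s}\Big),\qquad d_\top=(0,0,\psi_\top).$$

Write $p_v=p_s+j$ with $|j|\le P/2$. Direct computation gives

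$$-\langle g_l,d_v\rangle=\tfrac C\omega\sin\big(\omega(ap_l-bp_v)\big)+\delta H(\bar l,\bar v),$$

$$\tfrac\eta2\|g_v-g_s\|^2=\frac{4\sin^2(a\omega j/2)}{a^2\omega^2}+(F-2)\frac{4\sin^2(\omega j/2)}{\omega^2}+\mathbb 1[\bar v\ne\bar s]+\delta A(\bar s,\bar v).$$

For $d_\top$, the first formula holds without its sine term.

*Step 3: The inequality.* Put

$$\Psi(v)=-\langle g_l,d_v\rangle-\eta\langle g_v,d_r\rangle+\tfrac\eta2\|g_v-g_s\|^2.$$

At a given site, all $g_v$ have the same norm. The left side of (A.4) therefore equals

$$\Psi(s^\star)-\Psi(v)+\langle d_v-d_{s^\star},\,d_{s'}-d_{s^\star}\rangle.\tag{A.6}$$

The clocks of $s'$ and $s^\star$ differ by at most $a+1$, so the inner product in (A.6) is $O(1/P)+O(\delta^2)$.

For every $P$, we have

$$\Psi(v)-\Psi(s)\ge4j^2/\pi^2-2bC|j|-O(\delta).$$

This exceeds one outside a bounded range of $j$ that does not depend on $P$. Within that range, as $P\to\infty$,

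$$\Psi(v)-\Psi(s)=(F-1)j^2-Fj+\mathbb 1[\bar v\ne\bar s]+\delta\big(R(v)-R(s)\big)+o(1).$$

The convergence is uniform over contexts because the lags are bounded. The linear term is $-C(b-\eta a)j$ below site $n$ and $-Cbj$ at site $n$, which is $-Fj$ in both cases.

The first three terms sum to zero on $\mathcal C$ and to at least one elsewhere. For small $\delta$, (A.5) now gives $\Psi(v)-\Psi(s^\star)\ge\eta\delta-o(1)$ for every $v\ne s^\star$. Choosing $\delta$ small and then $P$ large makes (A.6) negative. At a tick, $\frac\eta2\|g_{s^\star}-g_s\|^2=F-3\delta+o(1)$, which gives the last claim. ∎

We now choose the weights. The idea is to duplicate the single filter of a scalar network and perturb the copies slightly. The scalar network keeps every stage active, and the perturbations decide which copy is used.

Put $\bar\rho=1+W$, $\bar M=(1-\alpha)(1+W)$ and $w=\alpha W=\alpha e^{-\bar\rho}$. Because $\eta<W$, we can fix $\alpha>0$ so small that

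$$\Lambda:=w\bar M-\eta\alpha(1+W)>0,\qquad1+w+\eta<\bar M.$$

The second inequality lets us choose $\nu$ with

$$1+w<\nu<\frac{w\bar M+\eta}{w+\eta}<\bar M.\tag{A.7}$$

Identify $V$ with the orthogonal complement of $\mathbf e=(1,\ldots,1)/\sqrt q$ in $\mathbb R^q$, where $q=\dim V+1$. Each stage $i\le n$ has $q$ causes and one state for each symbol other than $\top$. The column of $D_i$ and the row of $G_i$ for symbol $s$ are, respectively,

$$\mathbf e+\frac{\varepsilon}{\bar M}\,d_s\qquad\text{and}\qquad\mathbf e+\frac{\varepsilon\eta}{w\bar M}\,g_s.$$

Set $\lambda_i=\Lambda/\sqrt q$ for these stages. Stage $N$ has the single column $\mathbf e+\varepsilon d_\top/\bar M$, one cause, $G_N=1$ and $\lambda_N=w\bar M$. All $\alpha_i$ equal $\alpha$.

Let $\chi_s$ be the coordinate vector of symbol $s$. Define the compact convex sets

$$\Gamma_s=\{M\chi_s:|M-\bar M|\le\nu\varepsilon\},$$

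$$K_{s,r}=\{\rho\,\mathbf e+\varepsilon k:\ k\in V,\ |\rho-\bar\rho|\le\varepsilon,\ \|k-g_s-d_r\|\le\sqrt\varepsilon\},$$

and $K_\top=[\bar\rho-\varepsilon,\bar\rho+\varepsilon]$.

**Proposition A.4.** For sufficiently small $\varepsilon$, the following minimizers are unique and depend continuously on their inputs.

(i) If $\gamma_i\in\Gamma_s$ and $\gamma_{i+1}\in\Gamma_r$, the cause update lies in the interior of $K_{s,r}$.

(ii) Let $(l,s,r)$ and $s'$ be as in Proposition A.3. If $\kappa_{i-1}\in K_{l,s'}$ and $\kappa_i\in K_{s,r}$, the state update lies in $\Gamma_{s^\star}$.

At stage $N$, the same statements hold with $\Gamma_\top$ and $K_\top$ as that stage's sets.

**Proof:** Let $\Delta$ denote deviation from $\bar M$ or $\bar\rho$.

For (i), let the two states be $M\chi_s$ and $M'\chi_r$. In the positive orthant, $\kappa=\rho\mathbf e+\varepsilon k$ is stationary exactly when

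$$\alpha Me^{-u}=\Lambda+\eta(\rho-M'),\qquad k=\frac{\alpha Me^{-u}}{w\bar M}\,g_s+\frac{M'}{\bar M}\,d_r,$$

where $u=\rho+\varepsilon^2\eta\langle g_s,k\rangle/(w\bar M)$. At $\varepsilon=0$ and $M=M'=\bar M$, these equations have the solution $(\bar\rho,\,g_s+d_r)$. Their Jacobian in $(\rho,k)$ is block triangular and invertible there. The implicit function theorem gives

$$\Delta\rho=\frac{w\,\Delta M+\eta\,\Delta M'}{w\bar M+\eta}+O(\varepsilon^2),\qquad k=g_s+d_r+O(\varepsilon).$$

This point is in the positive orthant and, by (A.7), in the interior of $K_{s,r}$. It is the unique minimizer by strong convexity. At stage $N$, the minimizer has $\Delta\rho=\log(M/\bar M)$, and $\nu<\bar M$ gives the claim.

For (ii), write the two causes as $\rho^-\mathbf e+\varepsilon k^-$ and $\rho^+\mathbf e+\varepsilon k^+$. Put $u_v=[G_i\kappa_i]_v$. For the trial state $M\chi_{s^\star}$, the correlation of column $v$ with the residual is

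$$c_v=\rho^--M+\frac{\varepsilon^2}{\bar M}\Big\langle d_v,\ k^--\frac M{\bar M}d_{s^\star}\Big\rangle.$$

Choose $M$ so that $c_{s^\star}=\alpha(1+e^{-u_{s^\star}})$. Then

$$\Delta M=\Delta\rho^-+w\,\Delta\rho^++O(\varepsilon^2),$$

so $|\Delta M|<\nu\varepsilon$ by (A.7). This settles stage $N$, which has only one column.

At the other stages, subtract the equation for $s^\star$ from the corresponding expression for $v\ne s^\star$. This gives

$$c_v-\alpha(1+e^{-u_v})=\frac{\varepsilon^2}{\bar M}\Big(\langle d_v-d_{s^\star},k^--d_{s^\star}\rangle+\eta\langle g_v-g_{s^\star},k^+\rangle+O(\varepsilon)\Big).$$

The bracket is within $O(\sqrt\varepsilon)$ of the left side of (A.4), so it is negative. Also $c_v=c_{s^\star}+O(\varepsilon^2)>0$. The trial state thus satisfies the LASSO optimality conditions, strictly off its support. All minimizers share the same residual, so it is the only minimizer.

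There are finitely many cases, independently of $N$. One $\varepsilon$ therefore serves for all of them. ∎

These pieces yield the last main result.

**Proof of Proposition 4:** Use the network above, with $\Phi$ from Proposition A.2. Its stages $1,\ldots,N-2$ are identical. Let $l_p$ be the symbol with clock $p$ and blank registers. Put

$$y=\bar\rho\,\mathbf e+\varepsilon(g_{l_0}+d_{l_0}),\qquad y'=\bar\rho\,\mathbf e+\varepsilon(g_{l_1}+d_{l_0}).$$

These stimuli represent site $0$ with $p_0=0$ and $p_0=1$. The clock of site $1$ stays in $\{0,\ldots,a\}$, so Proposition A.4 applies there with $s'=l_0$. At all other sites, we use $s'=s$.

Choose any symbols $s_1,\ldots,s_n$ with zero clocks, and put $s_N=\top$. Under $y$, no site ticks. A sweep therefore maps the product of the sets $\Gamma_{s_i}$, $K_{s_i,s_{i+1}}$ and $K_\top$ continuously into itself. Brouwer's theorem gives an equilibrium in this product.

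Now present $y'$. Let $\sigma_i(t)$ be the symbol of site $i$ at time $t$ in the automaton with $p_0=1$, and let $\sigma_N=\top$. Put $s_i^m=\sigma_i(m+i-1)$. Site $i$ cannot tick before time $i$, so $s_i^0=s_i$ and $s_{i+1}^{-1}=s_{i+1}$. Moreover, $s_i^m$ is the successor in the context

$$\big(s_{i-1}^m,\ s_i^{m-1},\ s_{i+1}^{m-2}\big),$$

since these three symbols all belong to time $m+i-2$. Proposition A.4 and induction over the updates now give

$$\gamma_i^m\in\Gamma_{s_i^m},\qquad\kappa_i^m\in K_{s_i^m,\,s_{i+1}^{m-1}}\qquad(i\le n),$$

while stage $N$ stays in $\Gamma_\top\times K_\top$. The supports of the states thus follow the automaton exactly.

Each tick of site $n$ occurs in a different sweep. It changes $\kappa_n$ by at least $\varepsilon(2-2\sqrt\varepsilon)$, which is at least $\varepsilon$ for $\varepsilon\le1/4$. Proposition A.2 proves (i) and (ii).

For inexact updates, recall that the cause updates send compact sets into the interiors of the sets $K$. They are also continuous in the states on neighborhoods of those compact sets. For some $\tau>0$ independent of $N$, errors of size $\tau$ in the states and in the cause update therefore leave the causes in the same sets $K$. The exact state minimizers then lie in the same sets $\Gamma$, and the induction is unchanged. In this case, the index in (ii) is read from the largest state.

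For (iii), no update increases $E$, and $E\ge0$. For $i<N$, the energy is $\eta^i$-strongly convex in $\kappa_i$. An update that moves $\kappa_i$ by at least $\varepsilon$ thus lowers $E$ by at least $\eta^{N-1}\varepsilon^2/2$. This can happen at most $2E_0\varepsilon^{-2}\eta^{-(N-1)}$ times. ∎
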